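# Private Non-Convex Optimization at the Product of Two Gaussian Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization under $\rho$ zero-concentrated differential privacy (zCDP) with no convexity, smoothness or landscape assumption. We show that the excess risk is governed by two Gaussian widths: the width $\omega(\mathcal W)$ of the parameter set, and the width $G$ of the set of gradients that a single example can produce. For every compact $\mathcal W$, a new mechanism finds an approximate *global* minimizer from $n$ examples with excess risk $\tilde O\big(G\,\omega(\mathcal W)/(n\sqrt\rho)\big)$. In dimension $d\le n\sqrt\rho/2$ we prove a nearly matching lower bound for every shape of gradient set, and for every symmetric convex domain in a suitable position, including all $\ell_p$ and Schatten balls. On a Euclidean ball, non-convexity therefore costs a factor $\tilde\Theta(G/L_0)$, where $L_0$ is the Lipschitz constant. We then derive a private form of Ekeland's variational principle. Under the $(\gamma,\kappa)$-Kurdyka-Łojasiewicz (KL) condition it gives excess risk $\tilde O\big((\gamma G\sqrt d/(n\sqrt\rho))^\kappa\big)$ for every $\kappa\ge1$, without smoothness, weak convexity or knowledge of $(\gamma,\kappa)$. For smooth objectives without the KL condition it gives gradient norm $\tilde O\big(G\sqrt d/(n\sqrt\rho)\big)$. The algorithms are not computationally efficient.

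## 1 Introduction

For convex Lipschitz losses on a ball in $\mathbb R^d$, the optimal excess empirical risk under $(\epsilon,\delta)$-differential privacy (DP) is $\tilde\Theta(\sqrt d/(n\epsilon))$ [BST14]. Without convexity it is $\tilde\Theta(d/(n\epsilon))$, even for algorithms with unlimited running time [GTU23]. Work on private non-convex optimization has responded in two ways. One settles for stationary points [ABG+23, LUW24]. The other assumes a benign landscape, most notably through the KL condition
$$F(w)-\inf F\le\gamma^\kappa\|\nabla F(w)\|^\kappa .$$
Menart, Ullah, Arora, Bassily and Guzmán [MUA+24] showed that this condition, together with smoothness or weak convexity, restores the convex dependence on the dimension.

Both approaches leave a basic question unanswered. Which non-convex losses can be minimized privately at the convex rate, and what do the others cost? The $d/(n\epsilon)$ lower bound does not settle this. It applies to the class of all Lipschitz losses, in which the gradient of one example can point in any direction as the parameter varies. In most models it cannot. The gradient of one example may be sparse, or have rank one in each layer, or lie in a subspace determined by that example.

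We show that the size of this set of directions, measured by Gaussian width, determines the cost. The set may differ from one example to the next, and it is itself private. The empirical risk may have exponentially many bad local minima.

### 1.1 Contributions

Our main result (Theorem 1) is a $\rho$-zCDP algorithm with excess empirical risk
$$\tilde O\left(\frac{G\,\omega(\mathcal W)}{n\sqrt\rho}\right)\tag{1}$$
on any compact set $\mathcal W$, convex or not. The ambient dimension does not appear. Every $L_0$-Lipschitz loss has $G\le L_0\sqrt d$, so (1) recovers the rate of the exponential mechanism in the worst case. It recovers the convex rate on a ball whenever $G=\tilde O(L_0)$. For a fully connected network with $N$ neurons and any Lipschitz activation, including ReLU, $G=O(L_0\sqrt N)$ regardless of the number of weights or the input dimension.

We then show that (1) is the minimax rate in great generality (Theorem 2). Fix *any* symmetric set $\mathcal G$, and consider losses whose per-example gradients lie in rotated copies of $\mathcal G$. For $n\sqrt\rho\ge2d$, no private algorithm improves on (1) by more than logarithmic factors when $\mathcal W$ is an $\ell_p$ ball, a Schatten ball, or any symmetric convex body in a suitable position.

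Running the mechanism at decreasing radii gives a private Ekeland principle (Theorem 3). It has three consequences.

- Under the KL condition we obtain the exponent $\kappa$ for all $\kappa\ge1$ at once. The bounds of [MUA+24] contain $L_0$ times the square root of a condition number. Ours contain $G$ instead, and remain finite when the loss is neither smooth nor weakly convex. Their adaptive algorithm has exponent $2\kappa/(4-\kappa)$ for $\kappa\le2$, while ours loses nothing in the exponent.
- Without the KL condition we find stationary points at rate $\tilde O(G\sqrt d/(n\sqrt\rho))$. The smoothness and the initial suboptimality enter only through logarithms.
- Both guarantees extend to the population risk, with $\tilde O(G/\sqrt n)$ added to $\tilde O(G\sqrt d/(n\sqrt\rho))$.

Our results concern sample complexity. The mechanism takes exponential time, and global minimization is intractable here even without privacy. Our lower bound is for global minimization and Ekeland points. We do not show that the dependence on $G$ is optimal under the KL condition. Nor do we close the worst-case gap between $\sqrt d/(n\epsilon)$ and $(\sqrt d/(n\epsilon))^{2/3}$ for stationary points of smooth losses with large $G$.

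### 1.2 Related Work

Talwar, Thakurta and Zhang [TTZ14] bounded private excess risk by the Gaussian width of the domain, for convex losses on convex sets. Structure in per-example gradients has been used for generalized linear models [SSTT21, ABG+22, ABG+23] and for sparse gradients [GGK+24]. The non-convex guarantees in these works concern stationary points. For general smooth losses, [ABG+23] obtain gradient norm $\tilde O((\sqrt d/(n\epsilon))^{2/3})$. Lowy, Ullman and Wright [LUW24] obtain $\tilde O(d^{2/3}/(n\epsilon))$ by warm starting with the exponential mechanism [MT07]. Gaussian perturbations of non-convex objectives were studied in [NRVW20] with the aim of oracle efficiency.

Several ideas we use come from elsewhere. Gopi, Lee and Liu [GLL22] run the exponential mechanism at low temperature by exploiting concentration, which they obtain from log-concavity. Our nested soft minima have the form of the Parisi recursion for spin glasses [Pan13]. Multiscale Gibbs distributions were used for learning in [AA20]. Revealing increasingly precise Gaussian observations is the idea of stochastic localization [Eld13], and the width of a gradient set appears as a complexity measure in [Eld18]. Our Ekeland procedure is a norm-penalty version of recursive regularization [All18] and of private localization [ALD21]. The key step in our analysis is Lemma 1, which proves concentration for an arbitrary non-convex objective.

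## 2 Preliminaries

**Empirical Risk Minimization.** For $S=(x_1,\dots,x_n)$, write $F(w;S)=\frac1n\sum_i f(w;x_i)$, with $w\in\mathcal W\subseteq\mathbb R^d$. We omit $S$ when it is clear. The Euclidean ball of radius $r$ around $w$ is $\mathcal B(w,r)$. The letter $C$ denotes a universal constant that may change between occurrences. Throughout, $\xi\sim\mathcal N(0,I_d)$.

**Gaussian Width.** For a bounded set $A$, let $\omega(A)=\mathbb E\sup_{a\in A}\langle\xi,a\rangle$. Considering two points of $A$ gives $\operatorname{diam}(A)\le\sqrt{2\pi}\,\omega(A)$. Hence a symmetric $A$ lies in $\mathcal B(0,2\omega(A))$.

**Definition 1.** The loss $f$ has *gradient width* at most $G$ on $\mathcal W$ if, for every $x$, there is a symmetric compact set $\mathcal G_x$ with $\omega(\mathcal G_x)\le G$ such that
$$|f(w;x)-f(w';x)|\le\|w-w'\|_x:=\sup_{g\in\mathcal G_x}\langle g,w-w'\rangle\qquad\text{for all }w,w'\in\mathcal W .$$

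Such a loss is $2G$-Lipschitz. For a Lipschitz loss on a convex set with nonempty interior, it suffices that $\nabla f(\cdot;x)\in\mathcal G_x$ almost everywhere. Our algorithms use only the number $G$, never the sets $\mathcal G_x$. Appendix A verifies the following bounds, in which $L_0$ is the Euclidean Lipschitz constant.

| Loss of one example | Gradient width, up to a constant |
|---|---|
| Arbitrary | $L_0\sqrt d$ |
| Function of $k$ example-dependent linear forms in $w$ | $L_0\sqrt k$ |
| Function with $s$-sparse gradients | $L_0\sqrt{s\log(ed/s)}$ |
| Function of $k$ class scores of a unit feature vector, 1-Lipschitz in $\ell_\infty$ | $\sqrt{\log 2k}$ |
| Fully connected network with $N$ neurons | $L_0\sqrt N$ |

**Differential Privacy.** An algorithm $\mathcal A$ is $\rho$-zCDP if the Rényi divergence satisfies $D_\nu(\mathcal A(S)\|\mathcal A(S'))\le\rho\nu$ for all $\nu>1$ and all $S,S'$ that differ in one example. The parameter $\rho$ adds under adaptive composition and becomes $r^2\rho$ when $r$ examples change. For $\epsilon\le1$ and $\delta\le1/2$, a suitable $\rho=\Theta(\epsilon^2/\log(1/\delta))$ gives $(\epsilon,\delta)$-DP [BS16].

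**Standard Facts.** The subgaussian norm $\|\cdot\|_{\psi_2}$ is not increased by conditional expectation. A centered $X$ satisfies $\mathbb Ee^{\theta X}\le\exp(C\theta^2\|X\|_{\psi_2}^2)$. We also use the following results.

- **(F1)** *Talagrand's comparison theorem* [Ver18, Sections 8.5–8.6]. If $\mathbb Ee^{\langle v,Y\rangle}\le e^{\eta^2\|v\|^2/2}$ for all $v$, and $A$ is bounded and symmetric, then $\big\|\sup_{a\in A}\langle a,Y\rangle\big\|_{\psi_2}\le C\eta\,\omega(A)$.
- **(F2)** *The Wills functional bound* [Vit96]. For bounded $A$, $\ \mathbb E\exp\big(\sup_{a\in A}\{\langle\xi,a\rangle-\|a\|^2/2\}\big)\le e^{\omega(A)}$.
- **(F3)** *Sudakov's inequality* [Ver18] *and its dual* [PT86]. An $r$-separated subset of $A$ has at most $\exp(C\omega(A)^2/r^2)$ points. For any seminorm $p$, the unit ball is covered by $\exp(C(\mathbb Ep(\xi))^2/r^2)$ balls of $p$-radius $r$.
- **(F4)** *The $\ell$-position* [Pis89, Chapter 3]. Every symmetric convex body has an invertible linear image $\mathcal W$ with $\omega(\mathcal W)\,\mathbb E\|\xi\|_{\mathcal W}\le Cd\log 2d$, where $\|\cdot\|_{\mathcal W}$ is the norm with unit ball $\mathcal W$.

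## 3 Optimal Algorithm for Global Minimization

Below, $c\in(0,1]$ is a universal constant fixed in the privacy proof.

> **Algorithm 1: Proximal Cascade**
>
> **Require:** dataset $S$; finite set $\mathcal V\subseteq\mathcal W$ of diameter at most $D$; data-independent function $h:\mathcal V\to\mathbb R$; parameters $G,\rho$; integer $J\ge1$ with $2^J\ge\log|\mathcal V|$.
>
> 1. For $0\le j\le J$, set $\eta_j=2^{-j}D$, and let $\phi_j$ be the density of $\mathcal N(0,\eta_j^2I_d)$.
> 2. For $1\le k\le J+1$, set $\zeta_k=\dfrac{c\,n\sqrt\rho}{JG\eta_{k-1}}$.
> 3. Put $H=F(\cdot;S)+h$. For $z_1,\dots,z_J\in\mathbb R^d$ and $z_{J+1}=w\in\mathcal V$, define
> $$\Phi_{J+1}(z_1,\dots,z_{J+1})=H(w)-\sum_{j=1}^J\frac1{\zeta_j}\log\phi_j(z_j-w).$$
> 4. For $k=J+1,\dots,1$, define
> $$\Phi_{k-1}(z_1,\dots,z_{k-1})=-\frac1{\zeta_k}\log\int e^{-\zeta_k\Phi_k(z_1,\dots,z_k)}\,dz_k ,$$
> where $dz_{J+1}$ is counting measure on $\mathcal V$.
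> 5. For $k=1,\dots,J+1$, sample $z_k$ from the conditional density $p_k=e^{-\zeta_k(\Phi_k-\Phi_{k-1})}$.
> 6. Return $w=z_{J+1}$.

**Algorithm Overview.** The exponential mechanism makes all of its $\log|\mathcal V|$ bits of decisions at one temperature. That temperature must be high enough to hide the full range of one example's loss. Algorithm 1 makes its decisions from coarse to fine. Each $z_j$ is the center of a quadratic proximal term, and it is sampled by an exponential mechanism whose score is the soft optimal value of everything that follows.

Once $z_j$ is drawn, the final output agrees with it to within about $\eta_j$ in any fixed direction, with high probability. The remaining uncertainty in one example's loss is then about $G\eta_j$, so the next decision can be made at a proportionally lower temperature. Level $j$ costs at most $\omega(\mathcal V)/\eta_j$ nats at a temperature of order $G\eta_j/(n\sqrt\rho)$. The scale $\eta_j$ cancels, leaving the product of the two widths.

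**Theorem 1.** *Suppose $f$ has gradient width at most $G$ on $\mathcal W$. Algorithm 1 is $\rho$-zCDP, and with probability at least $1-\beta$,*
$$H(w)-\min_{\mathcal V}H\le\frac{JG}{c\,n\sqrt\rho}\Big(2J\,\omega(\mathcal V)+D\log\frac e\beta\Big).\tag{2}$$
*Consequently, if $\mathcal W$ is compact and $n\sqrt\rho\ge2$, there is a $\rho$-zCDP algorithm whose output $w\in\mathcal W$ satisfies, with probability at least $1-\beta$,*
$$F(w;S)-\min_{\mathcal W}F(\cdot;S)\le C\,\frac{G\,\omega(\mathcal W)}{n\sqrt\rho}\,\log(n\sqrt\rho)\,\log\frac{n\sqrt\rho}\beta .\tag{3}$$

We first check that the algorithm is well defined. For $1\le j\le J$, let
$$\bar\phi_j(z)=\max_{v\in\mathcal V}\phi_j(z-v),\qquad W_j=\int\bar\phi_j(z)\,dz ,$$
and let $W_{J+1}=|\mathcal V|$. Downward induction on $k$ shows that, for $0\le k\le J$ and every $v\in\mathcal V$,
$$\min_{\mathcal V}H-\sum_{j\le k}\frac{\log\bar\phi_j(z_j)}{\zeta_j}-\sum_{j>k}\frac{\log W_j}{\zeta_j}\ \le\ \Phi_k\ \le\ H(v)-\sum_{j\le k}\frac{\log\phi_j(z_j-v)}{\zeta_j}.\tag{4}$$
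Thus every $\Phi_k$ is finite, and $\Phi_0\le\min_{\mathcal V}H$.

**Privacy Proof for Algorithm 1.** The first lemma holds for every function $H$ on $\mathcal V$. It uses only that the $\zeta_k$ are nondecreasing.

**Lemma 1.** *For every $1\le j\le J$ and $v\in\mathbb R^d$, $\ \mathbb E\,e^{\langle v,\,w-z_j\rangle}\le e^{\eta_j^2\|v\|^2/2}$.*

*Proof.* Fix $u\in\mathbb R^d$, and let $z^u$ be the sequence $z$ with $z_j$ replaced by $z_j+u$. For $k\ge j$, put $\Delta_k=\Phi_k(z^u)-\Phi_k(z)$. For $k>j$, the definitions of $p_k$ and $\Phi_{k-1}$ give
$$\mathbb E\big[e^{-\zeta_k\Delta_k}\mid z_{<k}\big]=\int e^{-\zeta_k(\Phi_k(z^u)-\Phi_{k-1}(z))}\,dz_k=e^{-\zeta_k\Delta_{k-1}} .$$
Since $\zeta_j\le\zeta_k$, the map $y\mapsto y^{\zeta_j/\zeta_k}$ is concave. Jensen's inequality therefore yields
$$\mathbb E\big[e^{-\zeta_j\Delta_k}\mid z_{<k}\big]\le e^{-\zeta_j\Delta_{k-1}} .$$
For $k=j$, translation invariance of Lebesgue measure gives
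$$\mathbb E\big[e^{-\zeta_j\Delta_j}\mid z_{<j}\big]=\int p_j(z_j+u\mid z_{<j})\,dz_j=1 .$$
Chaining these relations shows that $\mathbb Ee^{-\zeta_j\Delta_{J+1}}\le1$. By step 3,
$$-\zeta_j\Delta_{J+1}=\frac{\langle u,w-z_j\rangle-\|u\|^2/2}{\eta_j^2}.$$
Taking $u=\eta_j^2v$ proves the claim. ∎

The second lemma turns a bound on the derivative of the log-density into zCDP. Its proof, in Appendix B.1, is the interpolation used for dimension-free Harnack inequalities [Wan97].

**Lemma 2.** *Let $(P_t)_{t\in[0,1]}$ have positive densities $\pi_t$, with $Y_t=\partial_t\log\pi_t$ uniformly bounded. If $\mathbb E_{P_t}e^{\theta Y_t}\le e^{\rho\theta^2}$ for all $t$ and $\theta$, then $D_\nu(P_1\|P_0)\le\rho\nu$ for all $\nu>1$.*

*Proof of privacy in Theorem 1.* Replacing an example $x$ by $x'$ adds $g=\frac1n(f(\cdot;x')-f(\cdot;x))$ to $H$. On $\mathcal V$, the function $g$ is 1-Lipschitz for the seminorm $p=\frac1n(\|\cdot\|_x+\|\cdot\|_{x'})$. Extend it to $\mathbb R^d$ by $g(z)=\min_{v\in\mathcal V}\{g(v)+p(z-v)\}$, which preserves this property.

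Let $P_t$ be the law of $(z_1,\dots,z_{J+1})$ when the algorithm is run on $H+tg$, and define
$$M_k=\mathbb E_{P_t}[g(w)\mid z_1,\dots,z_k].$$
Each $\Phi_k$ is Lipschitz in $t$ with constant $\max_{\mathcal V}|g|$, so we may differentiate under the integral in step 4. Downward induction gives $\partial_t\Phi_k=M_k$. Hence
$$Y_t=\partial_t\log\prod_kp_k=-\sum_{k=1}^{J+1}\zeta_k(M_k-M_{k-1}),$$
which is bounded and centered.

Fix any $z_0\in\mathcal V$, and put $R_j=g(w)-g(z_j)$ for $0\le j\le J$. We claim that, under $P_t$,
$$\|R_j\|_{\psi_2}\le CG\eta_j/n .$$
For $j=0$ this holds because $|R_0|\le4GD/n$. For $j\ge1$ we have $|R_j|\le p(w-z_j)$. The claim then follows from Lemma 1, applied to $H+tg$, and from (F1), applied to $\mathcal G_x$ and $\mathcal G_{x'}$.

Since $g(z_{k-1})$ is determined by $z_{<k}$,
$$M_k-M_{k-1}=\mathbb E[R_{k-1}\mid z_{\le k}]-\mathbb E[R_{k-1}\mid z_{<k}].$$
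The triangle inequality now gives
$$\|Y_t\|_{\psi_2}\le\sum_{k=1}^{J+1}\zeta_k\cdot\frac{2CG\eta_{k-1}}n\le4Cc\sqrt\rho .$$
For a small enough universal $c$, it follows that $\mathbb E_{P_t}e^{\theta Y_t}\le e^{\rho\theta^2}$. By Lemma 2, releasing the whole sequence $(z_1,\dots,z_{J+1})$ is $\rho$-zCDP. ∎

**Utility Proof for Algorithm 1.** We now prove (2) and (3).

*Proof.* Summing the identities $\Phi_k-\Phi_{k-1}=-\zeta_k^{-1}\log p_k$ gives
$$H(w)-\Phi_0=\sum_{j=1}^J\frac1{\zeta_j}\log\frac{\phi_j(z_j-w)}{p_j}+\frac1{\zeta_{J+1}}\log\frac1{p_{J+1}}\le\sum_{k=1}^{J+1}\frac{\log X_k}{\zeta_k},$$
where $X_j=\bar\phi_j(z_j)/p_j$ and $X_{J+1}=1/p_{J+1}$. Each $X_k$ depends only on $z_{\le k}$, and $\mathbb E[X_k\mid z_{<k}]=W_k$. Since $\zeta_1\le\zeta_k$, repeated use of Jensen's inequality yields
$$\mathbb E\prod_kX_k^{\zeta_1/\zeta_k}\le\prod_kW_k^{\zeta_1/\zeta_k}.$$
By Markov's inequality and $\Phi_0\le\min_{\mathcal V}H$, with probability at least $1-\beta$,
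$$H(w)-\min_{\mathcal V}H\le\sum_{k=1}^{J+1}\frac{\log W_k}{\zeta_k}+\frac{\log(1/\beta)}{\zeta_1}.$$

For $j\le J$, a change of variables and (F2) give
$$W_j=\mathbb E\exp\Big(\max_{v\in\mathcal V}\big\{\langle\xi,v/\eta_j\rangle-\|v/\eta_j\|^2/2\big\}\Big)\le e^{\omega(\mathcal V)/\eta_j}.$$
Also $\eta_J\log W_{J+1}\le D$ by the choice of $J$. Substituting the values of $\zeta_k$ proves (2).

For (3), we may assume $\omega(\mathcal W)>0$. Take $h=0$, $D=\operatorname{diam}(\mathcal W)$, and a maximal $r$-separated set $\mathcal V\subseteq\mathcal W$ with $r=\omega(\mathcal W)/(n\sqrt\rho)$. By (F3), $\log|\mathcal V|\le Cn^2\rho$, so $J\le C\log(n\sqrt\rho)$ suffices. Restricting to $\mathcal V$ increases the minimum by at most $2Gr$, and $D\le\sqrt{2\pi}\,\omega(\mathcal W)$. Thus (3) follows from (2). ∎

Because $\mathcal W$ is arbitrary, Theorem 1 applies directly to non-convex constraints. The $s$-sparse vectors of norm at most $R$ have width $O(R\sqrt{s\log(ed/s)})$. The $p\times q$ matrices of rank $r$ and Frobenius norm at most $R$ have width $O(R\sqrt{r(p+q)})$. The theorem may also be applied after any data-independent reparametrization. Appendix A uses this to solve $k$-means in the unit ball of $\mathbb R^p$ with additive error $\tilde O(k\sqrt p/(n\sqrt\rho))$ and no multiplicative error.

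### 3.1 Lower Bound

The next theorem shows that no property of the gradient set other than its width can give a better rate.

**Theorem 2.** *Let $\mathcal G\subset\mathbb R^d$ be symmetric and compact, and let $\mathcal W$ be a symmetric convex body. Suppose $\rho\le1$ and $n\sqrt\rho\ge2d$. There is a loss on $\mathbb R^d$ that satisfies Definition 1, with every $\mathcal G_x$ an orthogonal image of $\mathcal G$, and has the following property. For every $\rho$-zCDP algorithm $\mathcal A$, even one whose output may leave $\mathcal W$, some dataset $S$ has*
$$\mathbb EF(\mathcal A(S);S)-\min_{\mathcal W}F(\cdot;S)\ge\frac{\omega(\mathcal G)}{C\,n\sqrt\rho\,\log 2d}\cdot\frac d{\mathbb E\|\xi\|_{\mathcal W}} .$$

The proof is in Appendix B.2. It extracts from $\mathcal G$ a packing that accounts for nearly all of its width. It then superposes many randomly rotated copies of this packing, so that a good parameter must encode $\Omega(d)$ private bits.

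**Corollary 1.** *In the setting of Theorem 2, suppose $\omega(\mathcal W)\,\mathbb E\|\xi\|_{\mathcal W}\le Cd\log2d$. Over losses with every $\mathcal G_x$ an orthogonal image of $\mathcal G$, the minimax excess empirical risk is*
$$\tilde\Theta\left(\frac{\omega(\mathcal G)\,\omega(\mathcal W)}{n\sqrt\rho}\right).$$

This follows from Theorem 2 and from integrating the tail bound (3). The hypothesis holds for all $\ell_p$ and Schatten balls, by the usual estimates for Gaussian vectors and matrices. By (F4), it holds for a suitable linear image of every symmetric convex body.

## 4 Adapting to the KL Condition

In this section $\mathcal W$ is any closed set, possibly all of $\mathbb R^d$. We are given $w_0\in\mathcal W$ and $F_0>0$ with $F(w_0)-F^*\le F_0$, where $F^*=\inf_{\mathcal W}F$. To state the KL condition without differentiability, we use the descending slope
$$|\nabla F|(w)=\limsup_{u\to w,\ u\in\mathcal W}\frac{(F(w)-F(u))_+}{\|u-w\|},$$
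taken to be $0$ at isolated points. It equals $\|\nabla F(w)\|$ at interior points where $F$ is differentiable. We say $F$ is $(\gamma,\kappa)$-KL on a set if $F(w)-F^*\le\gamma^\kappa|\nabla F|(w)^\kappa$ for all $w$ in that set.

> **Algorithm 2: Private Ekeland Method**
>
> **Require:** dataset $S$; initial point $w_0$; parameters $F_0,G,\rho,\beta$; number of rounds $T$.
>
> 1. Set $Q=8n\sqrt\rho+4T$, $\ J=\lceil\log_2(d\log3Q)\rceil$, and
> $$\lambda=\frac{8JG\sqrt T}{c\,n\sqrt\rho}\Big(J\sqrt d+\log\frac{eT}\beta\Big).$$
> 2. For $t=1,\dots,T$:
>    - Set $r_t=2^{1-t}F_0/\lambda$, and let $\mathcal V_t$ be a maximal $(r_t/Q)$-separated subset of $\mathcal W\cap\mathcal B(w_{t-1},r_t)$.
>    - Let $w_t$ be the output of Algorithm 1 on $\mathcal V_t$, with $D=2r_t$, privacy parameter $\rho/T$, and $h(w)=\lambda\sum_{s<t}\|w-w_s\|$.
> 3. Return $w_T$.

**Theorem 3.** *Suppose $f$ has gradient width at most $G$ on $\mathcal W$, and let $\alpha=T\lambda$. Algorithm 2 is $\rho$-zCDP. With probability at least $1-\beta$, we have $F(w_T)\le F^*+2F_0$ and*
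$$F(w_T)\le F(u)+\alpha\|u-w_T\|+2^{-T}F_0\qquad\text{for all }u\in\mathcal W .\tag{5}$$

Inequality (5) is the conclusion of Ekeland's principle [Eke74], up to an exponentially small error. For polylogarithmic $T$ we have $\alpha=\tilde O(G\sqrt d/(n\sqrt\rho))$. Theorem 2, applied to a Euclidean ball, shows that this value is optimal up to logarithms when $n\sqrt\rho\ge2d$.

*Proof.* The set $\mathcal V_t$ and the penalty $h$ depend only on earlier outputs, so privacy follows by composition. A volume comparison gives $|\mathcal V_t|\le(3Q)^d$, so $J$ is a valid input to Algorithm 1.

Let $\Psi_t(w)=F(w)+\lambda\sum_{s<t}\|w-w_s\|$. Since $\omega(\mathcal V_t)\le r_t\sqrt d$, inequality (2) and a union bound show that, with probability at least $1-\beta$,
$$\Psi_t(w_t)\le\min_{\mathcal V_t}\Psi_t+\lambda r_t/4\qquad\text{for all }1\le t\le T.\tag{6}$$
On this event we prove by induction that
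$$\Psi_t(w_t)\le\inf_{\mathcal W}\Psi_t+2^{-t}F_0 .\tag{7}$$
The case $t=0$ is the definition of $F_0$. Suppose (7) holds for $t-1$. Any $u\in\mathcal W$ with $\|u-w_{t-1}\|>r_t$ then satisfies
$$\Psi_t(u)>\inf_{\mathcal W}\Psi_{t-1}+2^{1-t}F_0\ge\Psi_{t-1}(w_{t-1})=\Psi_t(w_{t-1}).$$
So $\Psi_t$ is minimized inside $\mathcal B(w_{t-1},r_t)$. Because $\lambda\ge G/(n\sqrt\rho)$, its Lipschitz constant is at most $2G+T\lambda\le\lambda Q/4$. Therefore $\min_{\mathcal V_t}\Psi_t\le\inf_{\mathcal W}\Psi_t+\lambda r_t/4$. Together with (6) and $\lambda r_t/2=2^{-t}F_0$, this gives (7).

The penalty in $\Psi_T$ is $\alpha$-Lipschitz, so (7) at $t=T$ implies (5). Finally, (7) gives $\Psi_t(w_t)\le\Psi_{t-1}(w_{t-1})+2^{-t}F_0$. Summing over $t$ yields $F(w_T)\le F(w_0)+F_0\le F^*+2F_0$. ∎

**Corollary 2.** *On the event of Theorem 3, the following holds for every $\gamma>0$ and $\kappa\ge1$. If $F$ is $(\gamma,\kappa)$-KL on $\{w:F(w)\le F^*+2F_0\}$, then*
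$$F(w_T)-F^*\le(2\gamma\alpha)^\kappa+2^{1-T}F_0 .$$

*Proof.* Let $\hat w$ minimize the continuous, coercive function $F(u)+2\alpha\|u-w_T\|$ over $\mathcal W$. Then $|\nabla F|(\hat w)\le2\alpha$. With $r=\|\hat w-w_T\|$, optimality of $\hat w$ and (5) give
$$F(\hat w)+2\alpha r\le F(w_T)\le F(\hat w)+\alpha r+2^{-T}F_0 .$$
Hence $\alpha r\le2^{-T}F_0$, and $F(\hat w)\le F(w_T)\le F(\hat w)+2^{1-T}F_0$. In particular, $\hat w$ lies in the stated sublevel set. The KL condition at $\hat w$ completes the proof. ∎

With $T=\lceil\log_2^2n\rceil$, the term $2^{1-T}F_0$ decays faster than any power of $n$. A single run then attains $\tilde O\big((\gamma G\sqrt d/(n\sqrt\rho))^\kappa\big)$ for all KL parameters, up to that term.

### 4.1 Guarantees without the KL Condition

The proof of Corollary 2 shows that $w_T$ is always within distance $2^{-T}F_0/\alpha$ of a point with slope at most $2\alpha$. For smooth objectives, $w_T$ is itself nearly stationary.

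**Corollary 3.** *Let $\mathcal W=\mathbb R^d$, and suppose $F(\cdot;S)$ is $L_1$-smooth. On the event of Theorem 3,*
$$\|\nabla F(w_T)\|\le\alpha+\sqrt{2^{1-T}L_1F_0}.$$

*Proof.* Let $a=\|\nabla F(w_T)\|$, and assume $a>\alpha$. Apply (5) to $u=w_T-s\nabla F(w_T)/a$ with $s=(a-\alpha)/L_1$. Smoothness gives $F(u)\le F(w_T)-sa+L_1s^2/2$. Thus $(a-\alpha)^2/(2L_1)\le2^{-T}F_0$. ∎

The dependence on $G$ can be reduced when every $f(\cdot;x)$ is $L_0$-Lipschitz and $L_1$-smooth, and a global minimizer lies in a known ball of radius $R$. The warm-start theorem of [LUW24] converts high-probability excess risk $\psi$ into expected gradient norm
$$\tilde O\Big(\frac{L_0\sqrt d}{n\epsilon}+(L_0L_1\psi)^{1/3}\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3}\Big).$$
With Theorem 1 as the warm start, this becomes $\tilde O\big((L_0+(L_0L_1GR)^{1/3})\sqrt d/(n\epsilon)\big)$. The rate $d^{2/3}/(n\epsilon)$ of [LUW24] is the extreme case $G=L_0\sqrt d$.

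### 4.2 Population Risk

Now let the examples be drawn independently from a distribution $\mathcal D$, and let $F$, $F^*$ and $F_0$ refer to the population risk $\mathbb E_{x\sim\mathcal D}f(w;x)$.

**Theorem 4.** *Suppose $f$ has gradient width at most $G$ on $\mathcal W$, and $T\le n$ is polylogarithmic. There is a $\rho$-zCDP algorithm for which Theorem 3 and Corollaries 2 and 3 hold for the population risk, with*
$$\alpha=\tilde O\left(\frac G{\sqrt n}+\frac{G\sqrt d}{n\sqrt\rho}\right).$$

Here the KL condition or smoothness is required only of the population risk. The proof is in Appendix C.

## References

[AA20] A. R. Asadi and E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *JMLR*, 2020.

[ABG+22] R. Arora, R. Bassily, C. Guzmán, M. Menart and E. Ullah. Differentially private generalized linear models revisited. *NeurIPS*, 2022.

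[ABG+23] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

[ALD21] H. Asi, D. Levy and J. Duchi. Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*, 2021.

[All18] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[BS16] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[BST14] R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

[Eke74] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

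[Eld18] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.

[GGK+24] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar and P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881, 2024.

[GLL22] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

[GTU23] A. Ganesh, A. Thakurta and J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. *COLT*, 2023.

[LUW24] A. Lowy, J. Ullman and S. J. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. *ICML*, 2024.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[MUA+24] M. Menart, E. Ullah, R. Arora, R. Bassily and C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. *ALT*, 2024.

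[NRVW20] S. Neel, A. Roth, G. Vietri and Z. S. Wu. Oracle efficient private non-convex optimization. *ICML*, 2020.

[Pan13] D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.

[Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[PT86] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.

[SSTT21] S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.

[TTZ14] K. Talwar, A. Thakurta and L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Vit96] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.

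[Wan97] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.

## A Gradient Widths of Common Losses

**Subspaces and sparsity.** If $f(\cdot;x)$ depends on $k$ linear forms, its gradients lie in a $k$-dimensional ball of radius $L_0$. This ball has width at most $L_0\sqrt k$. For sparse gradients, take $\mathcal G_x$ to be the $s$-sparse vectors of norm at most $L_0$, which have width $O(L_0\sqrt{s\log(ed/s)})$ [Ver18].

**Class scores.** Let $f(W;x)=\ell_x(Wa_x)$, where $W$ has $k$ rows, $\|a_x\|\le1$, and $\ell_x$ is 1-Lipschitz in $\ell_\infty$. Then $\mathcal G_x=\{\pm e_ja_x^\top:j\le k\}$ satisfies Definition 1 and has width at most $\sqrt{2\log2k}$.

**Networks.** Let the layers be $W_l\in\mathbb R^{m_l\times m_{l-1}}$, and let $N=\sum_{l\ge1}m_l$. Suppose the loss is $L_0$-Lipschitz on a convex domain with nonempty interior. With the other layers fixed, the loss depends on $W_l$ only through $W_lh_{l-1}$, where $h_{l-1}$ is the input to layer $l$. Wherever the gradient exists, its $l$-th block therefore has the form $b_lh_{l-1}^\top$. The vector $h_0$ is fixed by the example.

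Let $\mathcal G_x$ consist of all tuples of matrices of rank at most one, with total Frobenius norm at most $L_0$, whose first block has the form $b\,h_0^\top$. Let $\Xi_l$ be standard Gaussian matrices, and let $e$ be a unit vector parallel to $h_0$. By the Cauchy–Schwarz inequality,
$$\omega(\mathcal G_x)^2\le L_0^2\Big(\mathbb E\|\Xi_1e\|^2+\sum_{l\ge2}\mathbb E\|\Xi_l\|_{\mathrm{op}}^2\Big)\le CL_0^2N .$$

**$k$-means.** Let the points and the centers $w_1,\dots,w_k$ lie in the unit ball of $\mathbb R^p$. Represent each center by $\tilde w_j=(w_j,\|w_j\|^2)$. The loss becomes $\|x\|^2+\min_j\langle\tilde w_j,(-2x,1)\rangle$, which has gradient width $O(\sqrt{\log2k})$ by the class-score bound. The lifted domain has width at most $k(\sqrt p+1)$.

## B Missing Proofs from Section 3

### B.1 Proof of Lemma 2

Let $\varphi=(\pi_1/\pi_0)^{\nu-1}$, which is bounded above and away from zero. Define
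$$q(t)=1+\frac{1-t}{\nu-1},\qquad\Lambda(t)=\frac1{q(t)}\log\mathbb E_{P_t}\varphi^{q(t)} .$$
Let $\tilde P_t$ have density proportional to $\varphi^{q(t)}\pi_t$, and let $K_t$ be the Kullback–Leibler divergence of $\tilde P_t$ from $P_t$. Differentiation gives
$$\Lambda'(t)=\frac{\mathbb E_{\tilde P_t}Y_t}{q(t)}-\frac{K_t}{(\nu-1)q(t)^2}.$$
The Donsker–Varadhan inequality gives $\theta\,\mathbb E_{\tilde P_t}Y_t\le K_t+\rho\theta^2$. Choosing $\theta=(\nu-1)q(t)$ shows that $\Lambda'(t)\le\rho(\nu-1)$.

Write $D_\nu=D_\nu(P_1\|P_0)$. Then $\Lambda(1)=(\nu-1)D_\nu$ and $\Lambda(0)=\frac{(\nu-1)^2}\nu D_\nu$. Hence $\frac{\nu-1}\nu D_\nu=\Lambda(1)-\Lambda(0)\le\rho(\nu-1)$. ∎

### B.2 Proof of Theorem 2

Replacing $\mathcal G$ by its convex hull changes neither its width nor its seminorm. So assume $\mathcal G$ is convex, and that $G:=\omega(\mathcal G)>0$.

**Lemma 3.** *There are $\sigma>0$, an integer $1\le k\le d$, and vectors $(v_s)_{s\in\{\pm1\}^k}$ in a translate of $\mathcal G$, such that*
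$$\|v_s\|\le2\sigma,\qquad\|v_s-v_{s'}\|\ge\sigma\ \text{ for }s\ne s',\qquad\sigma\sqrt k\ge\frac G{C\log2d}.$$

*Proof.* Let $L=\max_{g\in\mathcal G}\|g\|\le2G$, let $\sigma_j=2^{-j}L$, and let $I=\lceil\log_2(4\sqrt d)\rceil$. Build a tree of depth $I$ with root $0$. The children of a node $u$ at depth $j-1$ form a maximal $\sigma_j$-separated subset of $\mathcal G\cap\mathcal B(u,\sigma_{j-1})$. By induction, the nodes at depth $j$ form a $\sigma_j$-net of $\mathcal G$.

Let $N_j\le5^d$ be the largest number of children of a node at depth $j-1$, and put $A=\max_{1\le j\le I}\sigma_j\sqrt{\log N_j}$. The logarithm of the number of nodes at depth $j$ is at most
$$\sum_{i\le j}\frac{A^2}{\sigma_i^2}\le\frac{4A^2}{3\sigma_j^2}.$$
Each edge entering depth $j$ has length at most $2\sigma_j$. Bounding the expected Gaussian maximum at each depth gives
$$G\le\sum_{j=1}^I2\sigma_j\sqrt{\frac{8A^2}{3\sigma_j^2}}+\sigma_I\sqrt d\le4IA+\frac G2 .$$
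Thus $A\ge G/(8I)$.

Choose $j$ attaining $A$, and a node $u$ with $N_j\ge2$ children. Set $\sigma=\sigma_j$ and $k=\min\{d,\lfloor\log_2N_j\rfloor\}\ge\frac12\log N_j$. Any $2^k$ children of $u$, translated by $-u$, have the required properties. ∎

**The loss.** Put $M=\mathbb E\|\xi\|_{\mathcal W}$ and
$$m=\lceil2^{-19}d/k\rceil,\qquad a=\frac{\sqrt d}{64\,\sigma\sqrt m\,M},\qquad\tau=\frac{a\sigma^2}4 .$$
Note that $2^{-19}d\le mk\le2d$. Let $U_1,\dots,U_m$ be independent Haar orthogonal matrices. For $b\le m$, $s\in\{\pm1\}^k$ and $i\le k$, define
$$q_{b,s}(w)=\langle U_bv_s,w\rangle-\frac a2\|v_s\|^2,\qquad h_{b,i}(w)=\max_{s:\,s_i=1}q_{b,s}(w)-\max_{s:\,s_i=-1}q_{b,s}(w).$$
An example is a triple $(b,i,y)$ with $y\in\{\pm1\}$, and its loss is
$$f(w;(b,i,y))=-\frac y2\operatorname{clip}_{[-\tau,\tau]}\big(h_{b,i}(w)\big).$$
We also allow a null example with zero loss. Since $v_s-v_{s'}\in2\mathcal G$, Definition 1 holds with $\mathcal G_{(b,i,y)}=U_b\mathcal G$.

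Draw $s^1,\dots,s^m$ independently and uniformly from $\{\pm1\}^k$. The dataset $S$ contains $r=\lfloor1/\sqrt\rho\rfloor$ copies of each $(b,i,s^b_i)$ and is padded with null examples. This is possible because $rmk\le2d/\sqrt\rho\le n$.

**A good parameter exists.** Let $u=a\sum_bU_bv_{s^b}$. Given the signs, the summands are independent and centered, so $\mathbb E\|u\|\le2a\sigma\sqrt m$. The law of $u$ is rotation invariant, and $\mathbb E\|\xi\|\ge\sqrt d/2$. Hence
$$\mathbb E\|u\|_{\mathcal W}=\frac{M\,\mathbb E\|u\|}{\mathbb E\|\xi\|}\le\frac1{16},$$
and $u\in\mathcal W$ with probability at least $15/16$.

Fix $b$, and let $e_b=u-aU_bv_{s^b}$. This vector is independent of $U_b$ and satisfies $\mathbb E\|e_b\|\le2a\sigma\sqrt{m-1}$. Define
$$X_b=\max_s\langle U_b(v_s-v_{s^b}),e_b\rangle\ge0 .$$
A uniformly random unit vector is subgaussian with variance proxy $1/d$. The standard bound for a maximum of $2^k$ subgaussian variables therefore gives
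$$\mathbb EX_b\le4\sigma\,\mathbb E\|e_b\|\sqrt{2k/d}\le32\tau\sqrt{2(m-1)k/d}\le\tau/16 .$$
So $X_b\le\tau$ with probability at least $15/16$. In that case, every $s\ne s^b$ satisfies
$$q_{b,s^b}(u)-q_{b,s}(u)\ge\frac a2\|v_{s^b}-v_s\|^2-X_b\ge\tau ,$$
and every example of $S$ with first coordinate $b$ has loss $-\tau/2$ at $u$.

Use $u$ as the comparator when $u\in\mathcal W$, and use $0$ otherwise. Each non-null example then has expected loss at most $-\frac\tau2\big(\frac78-\frac18\big)=-\frac{3\tau}8$. We may therefore fix the matrices $U_b$ so that, in expectation over the signs,
$$\mathbb E\min_{\mathcal W}F(\cdot;S)\le-\frac{3\tau}8\cdot\frac{rmk}n .\tag{8}$$

**A private algorithm cannot find it.** Flipping one sign $s^b_i$ changes $r$ examples. By group privacy, the two output distributions have Kullback–Leibler divergence at most $r^2\rho\le1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. Averaging over this sign shows that the example $(b,i,s^b_i)$ has expected loss at least $-\tau/(2\sqrt2)$ at $\mathcal A(S)$.

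Since $\frac38-\frac1{2\sqrt2}>\frac1{50}$, inequality (8) shows that the expected excess risk is at least
$$\frac{\tau\,rmk}{50n}=\frac r{50n}\cdot\frac{\sigma\sqrt k\,\sqrt{mk}\,\sqrt d}{256M}\ge\frac G{C\,n\sqrt\rho\,\log2d}\cdot\frac dM .$$
The last step uses Lemma 3, $mk\ge2^{-19}d$ and $r\ge1/(2\sqrt\rho)$. Some choice of the signs attains at least this average. ∎

## C Missing Proofs from Section 4

**Lemma 4.** *Let $S'$ consist of $m$ independent examples from $\mathcal D$. Fix $v\in\mathcal W$ and $r>0$, and let $E(w)=F(w;S')-F(w)$, where $F$ is the population risk. With probability at least $1-\beta$,*
$$\sup_{w\in\mathcal W\cap\mathcal B(v,r)}|E(w)-E(v)|\le\frac{CGr\log(2m/\beta)}{\sqrt m}.$$

*Proof.* The functions $x\mapsto f(w;x)-f(v;x)$ are bounded by $2Gr$. Their empirical $L_2$ distances are dominated by the seminorm $p(u)=\big(\frac1m\sum_{x\in S'}\|u\|_x^2\big)^{1/2}$. Each $\|\cdot\|_x$ is $2G$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb E\|\xi\|_x^2\le5G^2$. Thus $\mathbb Ep(\xi)\le3G$.

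By (F3), the metric entropy of this class at scale $\sigma$ is at most $C(Gr/\sigma)^2$. Dudley's entropy integral, truncated at $\sigma=Gr/\sqrt m$, bounds its Rademacher complexity by $CGr\log(2m)/\sqrt m$. Symmetrization and McDiarmid's inequality complete the proof. ∎

*Proof of Theorem 4.* Split the sample into $T$ disjoint batches of size $m=\lfloor n/T\rfloor$. Run round $t$ of Algorithm 2 on batch $t$ with privacy parameter $\rho$. Keep $Q$ and $J$ as before, and set
$$\lambda=CG\left(\frac{J\big(J\sqrt d+\log(2T/\beta)\big)}{m\sqrt\rho}+\frac{\log(2mT/\beta)}{\sqrt m}\right).$$
Each example is used in at most one round, so the algorithm is $\rho$-zCDP.

Batch $t$ is independent of $w_0,\dots,w_{t-1}$. Apply (2) to that batch, and apply Lemma 4 with $v=w_{t-1}$ and $r=r_t$, each with failure probability $\beta/(2T)$. For large enough $C$, together they give (6) for the penalized population risk in every round. The remaining steps in the proofs of Theorem 3 and Corollaries 2 and 3 are deterministic. They apply unchanged, because the population risk is $2G$-Lipschitz and $\lambda\ge G/(n\sqrt\rho)$. The conclusions therefore hold with $\alpha=T\lambda$. ∎
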